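# On the existence of scripts with embedded SQL that meet a contract

Claude

*Autonomous unpublished manuscript*

**Abstract.** Itzhaky et al. showed that it is decidable whether a script in their loop-free language SmpSL meets a contract written in two-variable logic. We ask whether one can decide if a contract is met by any script at all, and we show that one cannot. The problem is r.e.-complete already for contracts that ask for one bit, determined by the data the script can read, and that have two ghost variables and no ghost tables. The cause is the command CHOOSE, which fetches an arbitrary row of a table. Consider one-bit contracts, with ghost tables and variables, whose precondition supplies the full and the diagonal binary table. For these, the existence of a script with at most $k$ CHOOSE commands is decidable for $k=0$ by a theorem of Jung and Wolter. We prove it r.e.-complete for every fixed $k\ge1$.

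## 1 Introduction

Itzhaky, Kotek, Rinetzky, Sagiv, Tamir, Veith and Zuleger [7] model the functions of a web application as programs in a small scripting language, SmpSL. A script queries and updates tables, branches, and fetches rows with the nondeterministic command CHOOSE. Its contract is a precondition and a postcondition, essentially in the two-variable fragment $\mathrm{FO}^2$ of first-order logic. The contract may mention *ghosts*, which are tables and variables that do not occur in the script. Whether a given script meets a given contract is decidable.

When the verifier rejects a script, the programmer needs to know whether another script would do better or whether the contract has to change. The bug reported in [7] is of the second kind: its repair turns a ghost variable into an argument. We therefore ask:

> *Is it decidable whether a contract is met by some SmpSL script?*

We study *Boolean contracts*, which ask for a yes/no answer. Their precondition supplies two auxiliary tables, with which a script can evaluate every $\mathrm{FO}^2$ query. A necessary condition for implementability is that the visible data determine the answer. A sufficient condition is that some $\mathrm{FO}^2$ query computes it. Both conditions are decidable, the second by a theorem of Jung and Wolter [8]. We show that implementability, which lies between them, is undecidable.

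#### Main contributions

1. We characterize the Boolean contracts that have an implementation.
2. We prove that implementability is r.e.-complete. This holds even if the answer is determined by the visible data and the only ghosts are one Boolean variable and one variable over the unbounded domain. The proof stores a counter as the number of times a boundary operation can be applied to a pair of closed sets before a given point is lost.
3. We prove that for every fixed $k\geq 1$, implementability of Boolean contracts with at most $k$ CHOOSE commands is r.e.-complete. Here the contracts use unary ghost tables and $2k$ ghost variables over the unbounded domain.

## 2 Running Example

The function `confirm(cd)` of [7] completes a subscription to a newsletter or a cancellation. Its contract uses a Boolean ghost variable $sub_{gh}$ to say which is intended. Suppose the subscription table consists of the row $(n,u,\mathit{false},cd)$. The precondition allows both values of $sub_{gh}$. For one value the postcondition demands an empty table, and for the other a non-empty table. Hence no script meets this contract without reading the ghost.

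There are less obvious obstacles. Take a unary table $\mathit{Nwl}$ of newsletters and a binary table $\mathit{Sub}$, and write $\mathit{Sub}[u]$ for the set of subscribers of $u$. The script must answer the question

$$\text{Does some newsletter have fewer than two subscribers?}\tag{Q}$$

The precondition promises that we are in a yes-case or a no-case. The no-case is described with a ghost table $J$:

$$\varphi_{\rm two}:\quad\text{every newsletter has a subscriber in } J \text{ and a subscriber outside } J .$$

We compare two yes-cases, both with ghost variables $c_1,c_2$.

**A contract that needs CHOOSE.** Let the yes-case say that there is a newsletter, and that every newsletter $u$ satisfies $\mathit{Sub}[u]\subseteq\{c_1\}$ or $\mathit{Sub}[u]\subseteq\{c_2\}$. A script can choose any newsletter $n$, if there is one, and evaluate
$$\exists x\exists y\,(x\neq y\wedge \mathit{Sub}(n,x)\wedge \mathit{Sub}(n,y)).$$
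The choice is needed. A database with two newsletters, each with one private subscriber, is $\mathrm{FO}^2$-equivalent to one in which each has two.

**A contract with no implementation.** Let the yes-case say that $c_1$ is a newsletter and $\mathit{Sub}[c_1]\subseteq\{c_2\}$. The answer is still determined by the visible data. But take many newsletters with two private subscribers and one newsletter with a single private subscriber. If CHOOSE always avoids the exceptional newsletter and its subscriber, the script never notices them.

Section 4 shows that it is undecidable which yes-cases allow a script to answer (Q).

## 3 Implementability of Contracts

### 3.1 Scripts and Boolean contracts

We recall SmpSL from [7]. A table has at most two columns over the unbounded domain, and any further columns range over fixed finite domains. The commands are INSERT, UPDATE, DELETE, assignment of a SELECT query to a table, `if`, `exit`, and $\bar d=\mathtt{CHOOSE}\ R$. The last assigns an arbitrary row of $R$ to $\bar d$, and has no effect if $R$ is empty. A query has one table in its FROM clause. Its WHERE clause, which we allow to be omitted, is a Boolean combination of comparisons of a column with a variable and of nested IN-queries. There are no loops.

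Below, vocabularies consist of constant names and of unary and binary relation names. The logic $\mathrm{FO}^2$ has equality and constants. Its satisfiability problem is decidable, and every satisfiable sentence has a finite model [13, 6]. Structures are non-empty and may be infinite. We write $R[u]=\{v: R(u,v)\}$ and $R[U]=\bigcup_{u\in U}R[u]$.

A ***Boolean contract*** consists of a finite *visible* vocabulary $\sigma$, a disjoint *ghost* vocabulary, and two $\mathrm{FO}^2$ sentences $\varphi_+,\varphi_-$ over their union. It stands for the following specification, in which $ans_{gh}$ is a Boolean ghost variable:

$$
\begin{aligned}
\mathrm{pre}&=\forall x\forall y\,\big(\mathit{All}(x,y)\wedge(\mathit{Eq}(x,y)\leftrightarrow x=y)\big)\\
&\qquad\wedge\big((ans_{gh}=\mathit{true}\wedge\varphi_+)\vee(ans_{gh}=\mathit{false}\wedge\varphi_-)\big),\\
\mathrm{post}&=\big(ans_{gh}=\mathit{true}\leftrightarrow\exists x\,\mathit{Ans}(x)\big).
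\end{aligned}
$$

The tables $\mathit{All}$ and $\mathit{Eq}$ make up for the absence of Cartesian products in the language. Since they are definable, we omit them from structures. The *visible part* of a structure is its $\sigma$-reduct.

A script may use $\sigma$, $\mathit{All}$, $\mathit{Eq}$, $\mathit{Ans}$ and local names of its own, but no ghost. Local tables and $\mathit{Ans}$ start empty. A run stops if it is about to read a local variable that has no value, since such a variable would otherwise act as an uncounted CHOOSE. A run *answers yes* if $\mathit{Ans}$ ends non-empty, and *answers no* otherwise.

A script ***implements*** the contract if all its runs on finite models of $\varphi_+$ answer yes and all its runs on finite models of $\varphi_-$ answer no.

The contract is ***determined*** if no model of $\varphi_+$ has the same visible part as a model of $\varphi_-$. After renaming the ghosts of $\varphi_-$ apart, this says that $\varphi_+\wedge\varphi_-$ is unsatisfiable, which is decidable. By Craig's interpolation theorem, every determined contract is answered by a first-order query.

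**Theorem 1.** *Fix $k\in\mathbb N\cup\{\infty\}$, and consider the problem whether a given Boolean contract is implemented by a script with at most $k$ CHOOSE commands.*

1. *For $k=0$ the problem is decidable.*
2. *For $k=\infty$ it is r.e.-complete. This holds already for determined contracts whose ghost vocabulary is a single constant name.*
3. *For $1\le k<\infty$ it is r.e.-complete, already for determined contracts.*

Part 1 is a consequence of [8], derived in Section 3.2. Parts 2 and 3 are proved in Sections 4 and 5.

### 3.2 Scripts and $\mathrm{FO}^2$

**Lemma 2.** *Let $\psi(x,y)$ be an $\mathrm{FO}^2$ formula over $\sigma$ and over program variables that have values. A sequence of SELECT commands computes the table $T_\psi$ of all pairs satisfying $\psi$.*

*Proof.* Let $\mathit{All}$ have columns `a1,a2`. We obtain $T_\psi$ by selecting rows of $\mathit{All}$ with the following conditions.

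| formula | condition |
|---|---|
| $R(x,y)$, with $\mathit{Eq}$ for equality | `a1,a2 IN (SELECT * FROM R)` |
| $U(x)$ | `a1 IN (SELECT * FROM U)` |
| $x=d$ | `a1 = d` |
| $\exists y\,\chi$, where `T` holds $T_\chi$ | `a1 IN (SELECT a1 FROM T)` |

The cases with $x$ and $y$ exchanged are symmetric. Connectives become connectives between IN-conditions. Other atoms are rewritten first; for example, $R(x,d)$ becomes $\exists y\,(y=d\wedge R(x,y))$. ∎

**Lemma 3.** *From a script $\Pi$ with at most $k<\infty$ CHOOSE commands one can compute $\mathrm{FO}^2$ sentences $\mathrm{Yes}_\Pi$ and $\mathrm{No}_\Pi$, over $\sigma$ and $2k$ new constants, with the following property. On any $\sigma$-structure, $\Pi$ has a run answering yes (no) iff some values of the constants satisfy $\mathrm{Yes}_\Pi$ ($\mathrm{No}_\Pi$).*

*Proof.* Fix a path through $\Pi$. A path records the outcome of each test, whether each CHOOSE finds its table empty, and which bounded-domain values it returns. Each CHOOSE returns at most two unbounded values, and we name them by new constants.

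Split every table according to the values in its bounded columns. By the substitution rules of [7, Section 3.3], at each point of the path every table is defined from the initial state and the new constants by an $\mathrm{FO}^2$ formula. So an $\mathrm{FO}^2$ sentence expresses that the path is followed, that every chosen row belongs to its table, and that $\mathit{Ans}$ ends non-empty (empty). Take the disjunction over the finitely many paths. ∎

By the finite model property,

$$\Pi\text{ implements the contract}\iff \varphi_+\wedge\mathrm{No}_\Pi\text{ and }\varphi_-\wedge\mathrm{Yes}_\Pi\text{ are unsatisfiable.}\tag{1}$$

Thus an implementation is also correct on infinite structures. Condition (1) is decidable, so enumerating scripts shows that all the problems in Theorem 1 are r.e.

*Proof of Theorem 1, part 1.* By Lemmas 2 and 3, a script without CHOOSE exists iff some $\mathrm{FO}^2$ sentence $\chi$ over $\sigma$ satisfies $\varphi_+\models\chi\models\neg\varphi_-$. Jung and Wolter [8, Theorem 1] prove that the following is decidable: given relational $\mathrm{FO}^2$ formulas $\varphi,\psi$, is there an $\mathrm{FO}^2$ formula $\chi$ over their common relation names with $\varphi\models\chi\models\psi$?

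To apply this, replace constants by singleton relations, rename the ghosts of $\varphi_-$ apart, and add tautologies so that every visible name occurs in both sentences. ∎

### 3.3 Dense sets

Let $\mathcal A$ be a $\sigma$-structure with universe $A$, and let $D\subseteq A$. A set is ***$D$-definable*** if it is defined by an $\mathrm{FO}^2$ formula over $\sigma$ with constants for elements of $D$. We call $D$ ***dense*** if it meets every non-empty $D$-definable subset of $A$. Informally, the database engine can then serve every CHOOSE from $D$. For structures with ghosts, both notions always refer to the visible part.

A dense set is non-empty and contains the values of all visible constants, so it induces a $\sigma$-substructure $\mathcal A|D$. The next lemma is the Tarski–Vaught test for $\mathrm{FO}^2$.

**Lemma 4.** *If $D$ is dense, then $\mathcal A$ and $\mathcal A|D$ satisfy the same $\mathrm{FO}^2$ sentences over $\sigma$ with constants from $D$.*

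*Proof.* Use induction on the sentence. If $\mathcal A\models\exists x\,\psi(x)$, density gives $d\in D$ with $\mathcal A\models\psi(d)$, and the induction hypothesis applies to $\psi(d)$. The other steps are immediate. ∎

An ***obstruction*** for a contract is a pair of models $\mathcal A_+\models\varphi_+$ and $\mathcal A_-\models\varphi_-$, with dense sets $D_+$ and $D_-$, such that $\mathcal A_+|D_+\cong\mathcal A_-|D_-$.

**Proposition 5.** *A Boolean contract has an implementation iff it has no obstruction.*

*Proof.* Given an obstruction and a script $\Pi$, take any run of $\Pi$ on the common substructure. Suppose it answers yes. By Lemmas 3 and 4, $\mathcal A_-$ satisfies $\mathrm{Yes}_\Pi$ for some values of the constants, so (1) fails. The answer no is symmetric.

Conversely, suppose there is no implementation. Take new constants $d_1,d_2,\dots$. List all $\mathrm{FO}^2$ formulas $\psi_1(x),\psi_2(x),\dots$ over $\sigma$ and these constants, so that $\psi_i$ mentions no $d_j$ with $j\ge i$. Put
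$$\Theta_\pm=\{\varphi_\pm\}\cup\{(\exists x\,\psi_i)\to\psi_i(d_i): i\ge1\}.$$
Let $\Lambda$ be the set of $\mathrm{FO}^2$ sentences over $\sigma$ and the $d_i$.

No $\chi\in\Lambda$ satisfies both $\Theta_+\models\chi$ and $\Theta_-\models\neg\chi$. Otherwise, by compactness, there is $n$ such that both entailments use only the axioms with $i\leq n$, and $\chi$ mentions only $d_1,\dots,d_n$. For $i=1,\dots,n$, a script could choose $d_i$ from the non-empty set defined by $(\exists x\,\psi_i)\to\psi_i(x)$, and then answer according to $\chi$. By Lemma 2 this would be an implementation.

Hence, by compactness, $\Theta_-$ has a model $\mathcal A_-$ that satisfies all consequences of $\Theta_+$ in $\Lambda$. By compactness again, $\Theta_+$ has a model $\mathcal A_+$ that satisfies all sentences of $\Lambda$ true in $\mathcal A_-$. In both models the values of the $d_i$ form a dense set. The induced substructures are isomorphic, since they satisfy the same atomic sentences. ∎

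## 4 Scripts with Any Number of Choices

Let $\mathcal M$ be a deterministic two-counter machine, started with both counters zero. Each transition has a source state and a target state. It increments a counter, decrements a positive counter, or checks that a counter is zero. It is r.e.-complete whether $\mathcal M$ halts, that is, has no infinite run [12].

We will arrange that a script can answer (Q) as soon as it chooses an element outside a ghost table $\mathit{Ord}$. The members of $\mathit{Ord}$ are called *ordinary*. The question is then whether the engine can serve ordinary elements forever.

**Proposition 6.** *From $\mathcal M$ one can compute a constant-free $\mathrm{FO}^2$ sentence $\theta$, whose ghosts are unary tables and include $\mathit{Ord}$, with the following properties.*

- *(a) If some model of $\theta$ has a dense set of ordinary elements, then $\mathcal M$ has an infinite run.*
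- *(b) If $\mathcal M$ has an infinite run, then $\theta$ has a countably infinite model in which $\mathit{Ord}$ is dense and is not the whole universe.*

Sections 4.1–4.4 prove the proposition. Sections 4.5 and 4.6 derive the contract from it.

### 4.1 Counters as iterated boundaries

For closed subsets $G,F$ of a topological space, let
$$\partial(G,F)=F\cap\overline{G\setminus F}.$$
If $F\subseteq G$, this is the boundary of $F$ within $G$. Put $C_0=G$, $C_1=F$ and $C_{i+2}=\partial(C_i,C_{i+1})$. For a point $u$, let $\mathrm{dp}_u(G,F)$ be the least $i$ with $u\notin C_i$, or $\infty$ if there is none. Then

$$\mathrm{dp}_u(G,F)=\begin{cases}0&\text{if }u\notin G,\\ 1+\mathrm{dp}_u(F,\partial(G,F))&\text{if }u\in G.\end{cases}\tag{2}$$

This number will be the value of a counter.

The sentence $\theta$ is the conjunction of the following conditions. Each of them can be written with two variables. For example, (B2) is
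$$\exists x\,\big(Y(x)\wedge\forall y\,(E(x,y)\to\forall x\,(B(x)\to R(y,x)))\big).$$

**The boundary conditions.** Each counter has its own ghost unary tables $G,F,B,H$, visible unary tables $Y,Y'$, and visible binary tables $E,R,S,S'$. We suppress the index of the counter.

- **(B1)** $B\subseteq F$ and $G\subseteq F\cup H$.
- **(B2)** Some $a\in Y$ satisfies $B\subseteq R[z]$ for all $z\in E[a]$.
- **(B3)** For every ordinary $e\in Y$, the set $R[E[e]]$ is disjoint from $F$, and $R[z]\subseteq G$ for some $z\in E[e]$.
- **(B4)** Some $b\in Y'$ satisfies $S[b]\cap S'[b]\subseteq B$.
- **(B5)** Every ordinary $e\in Y'$ satisfies $H\subseteq S[e]$ and $F\subseteq S'[e]$.

**The machine conditions.** We use a ghost unary table $\mathit{Cur}$, a visible binary table $L$, and visible unary tables $\mathit{Init}$ and $T_t$, one for each transition $t$. Let $L_t=\{(u,v)\in L:u\in T_t\}$.

- **(M1)** $\mathit{Cur}\cap\mathit{Init}\cap T_t\ne\emptyset$ for some $t$ leaving the initial state. For both counters, $\mathit{Init}\cap G=\emptyset$.
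- **(M2)** Every element of $\mathit{Cur}\cap T_t$ has an $L$-successor in $\mathit{Cur}\cap T_{t'}$, for some $t'$ whose source is the target of $t$.
- **(M3)** If $t$ checks a counter for zero, then $T_t\cap G=\emptyset$ for that counter.
- **(M4)** For each counter, each $t$ and all $(u,v)\in L_t$:
  - if $t$ increments the counter, then $G(u)\leftrightarrow F(v)$, $\ F(u)\leftrightarrow B(v)$ and $\mathit{Cur}(v)\to G(v)$;
  - if $t$ decrements it, then $F(u)\leftrightarrow G(v)$, $\ B(u)\leftrightarrow F(v)$ and $\mathit{Cur}(u)\to G(u)$;
  - otherwise, $G(u)\leftrightarrow G(v)$ and $F(u)\leftrightarrow F(v)$.

### 4.2 From a model to a run

Let $\mathcal A\models\theta$ and let $D\subseteq\mathit{Ord}$ be dense. In this subsection, definable means $D$-definable. We give $A$ the topology whose basic open sets are the definable sets. So $u\in\overline U$ iff every definable set containing $u$ meets $U$. Ghost tables need not be definable or closed.

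**Lemma 7.** *For each counter, $\overline B=\partial(\overline G,\overline F)$.*

*Proof.* Let $u\in\overline B$. Then $u\in\overline F$ by (B1). Let $N$ be a definable set containing $u$. It meets $B$, so by (B2) the definable set
$$\{e\in Y: R[z]\text{ meets }N\text{ for all }z\in E[e]\}$$
is non-empty. It therefore contains some $e\in D$. By (B3) there is $z\in E[e]$ with $R[z]\subseteq G$. Pick $v\in R[z]\cap N$. Since $e\in D$, the set $R[E[e]]$ is definable. It contains $v$ and misses $F$, so $v\notin\overline F$. Thus every such $N$ meets $\overline G\setminus\overline F$, and $u\in\partial(\overline G,\overline F)$.

Conversely, let $u\in\partial(\overline G,\overline F)$. By (B1), $\overline G\setminus\overline F\subseteq\overline H$, so $u\in\overline H\cap\overline F$. Suppose that a definable set $N$ contains $u$ and misses $B$. By (B4) the definable set
$$\{e\in Y': S[e]\cap S'[e]\cap N=\emptyset\}$$
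is non-empty, so it contains some $e\in D$. The sets $S[e]$ and $S'[e]$ are definable, hence closed. By (B5) they contain $\overline H$ and $\overline F$ respectively. So $u\in S[e]\cap S'[e]\cap N$, a contradiction. ∎

*Proof of Proposition 6(a).* Fix $t$. Say that a set $U$ *matches* a set $V$ if $u\in U\Leftrightarrow v\in V$ for all $(u,v)\in L_t$. Matching is preserved by Boolean operations.

It is also preserved by closure. Suppose $U$ matches $V$, $(u,v)\in L_t$ and $u\in\overline U$. Let $N$ be a definable set containing $v$. The set $L_t^{-1}[N]$ is definable and contains $u$, so it contains some $u'\in U$. This $u'$ has an $L_t$-successor in $N$, which must lie in $V$. Hence $v\in\overline V$. The converse is symmetric.

Consequently, if $U$ matches $V$ and $U'$ matches $V'$, then
$$\mathrm{dp}_u(\overline U,\overline{U'})=\mathrm{dp}_v(\overline V,\overline{V'})\qquad\text{for all }(u,v)\in L_t.\tag{3}$$

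By (M1) and (M2) there are consecutive transitions $t_0,t_1,\dots$, starting from the initial state, and elements $u_i\in\mathit{Cur}\cap T_{t_i}$ with $u_0\in\mathit{Init}$ and $L(u_i,u_{i+1})$. Fix a counter and put $n_i=\mathrm{dp}_{u_i}(\overline G,\overline F)$.

Visible unary tables are open. So $n_0=0$ by (M1), and by (M3) $n_i=0$ whenever $t_i$ checks the counter for zero. If $t_i$ increments the counter, then (2), Lemma 7, (M4) and (3) give
$$n_{i+1}=1+\mathrm{dp}_{u_{i+1}}(\overline F,\overline B)=1+n_i .$$
If $t_i$ decrements it, they give $n_i=1+\mathrm{dp}_{u_i}(\overline F,\overline B)=1+n_{i+1}$. In all other cases $n_{i+1}=n_i$. Hence $t_0,t_1,\dots$ is an infinite run. ∎

### 4.3 Building structures with a given dense set

For the converse we need control over the definable sets. We work with finite relational vocabularies.

The *edge type* of a pair $(u,v)$ records whether $u=v$ and which binary relations hold of $(u,v)$ and of $(v,u)$. For an edge type $\rho$ and a set $N$, let $\langle\rho\rangle N$ be the set of all $u$ such that $(u,v)$ has edge type $\rho$ for some $v\in N$.

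A ***frame*** is a triple $(\mathcal A,D,\mathcal C)$, where $\mathcal A$ is a structure without ghosts, $D\subseteq A$, and $\mathcal C$ is a Boolean algebra of subsets of $A$ such that:

- **(F1)** $\mathcal C$ contains the unary relations of $\mathcal A$ and all singletons $\{d\}$ with $d\in D$;
- **(F2)** $\mathcal C$ is closed under every $\langle\rho\rangle$;
- **(F3)** every non-empty member of $\mathcal C$ meets $D$.

**Lemma 8.** *In a frame, $D$ is dense, and every member of $\mathcal C$ is either a finite subset of $D$ or contains infinitely many elements of $D$. Conversely, if $D$ is dense in $\mathcal A$, the $D$-definable sets give a frame.*

*Proof.* By induction on formulas, every $D$-definable binary relation is a finite union of sets
$$\{(u,v)\in M\times N: (u,v)\text{ has edge type }\rho\},\qquad M,N\in\mathcal C.$$
For the quantifier step, such a set projects to $M\cap\langle\rho\rangle N$. So all $D$-definable sets lie in $\mathcal C$, and (F3) gives density.

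If $N\in\mathcal C$ and $N\cap D$ is finite, then $N\setminus D\in\mathcal C$, so $N\setminus D$ is empty by (F3). The converse is immediate from the definitions. ∎

When the universe is split into finitely many parts from $\mathcal C$, we can check (F2) for one pair of parts $M_1,M_2$ at a time, where possibly $M_1=M_2$. If no binary relation holds between $M_1$ and $M_2$, there is nothing to check. Indeed, for $N\subseteq M_2$ the set $M_1\cap\langle\rho\rangle N$ is then one of $\emptyset$, $M_1$, $M_1\cap N$ and $M_1\setminus N$.

We next extend a frame by elements that represent sets. Fix a frame, a non-empty $Q\in\mathcal C$, and $r\ge1$.

- A *colouring* is a map $f:Q\to\{0,1\}^r$, or equivalently an $r$-tuple of subsets of $Q$.
- A *partition* is a finite partition of $Q$ into members of $\mathcal C$, called *cells*.
- The *pattern* of $f$ on a partition assigns to each cell $N$ the set of colours $f[N]$. It determines the pattern on every coarser partition.

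A non-empty set $\mathcal R$ of colourings is *admissible* if all colour classes of its members lie in $\mathcal C$, and $\mathcal R$ is closed under changing the colour of one point of $D\cap Q$. A colouring is a *limit* of $\mathcal R$ if on every partition it has the same pattern as some member of $\mathcal R$.

To *adjoin* $\mathcal R$, we add a set $Z$ of new elements. It consists of *copies* $(g,i)$ for all $g\in\mathcal R$ and $i\in\mathbb N$, and of one further *limit element* $z_f$ for every limit $f$. Each $z\in Z$ thus carries a colouring. We add a unary relation for $Z$, and binary relations $R_1,\dots,R_r\subseteq Z\times Q$ such that $(R_1[z],\dots,R_r[z])$ is the colouring carried by $z$. Call the result $\mathcal A'$.

Let $D'$ consist of $D$ and all copies. Call $M\subseteq Z$ *basic* if there is a partition such that, apart from finitely many copies, membership in $M$ depends only on the pattern. Let $\mathcal C'$ consist of the sets $N\cup M$ with $N\in\mathcal C$ and $M$ basic.

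**Lemma 9.** *If $\mathcal R$ is admissible, then $(\mathcal A',D',\mathcal C')$ is a frame.*

*Proof.* Common refinements of partitions show that $\mathcal C'$ is a Boolean algebra. Condition (F1) is clear. Condition (F3) holds because every pattern that occurs in $Z$ occurs at infinitely many copies.

For (F2) only the pairs between $Z$ and $Q$ need attention, and their edge types correspond to colours. Fix a colour $\gamma$. If $N\in\mathcal C$ and $N\subseteq Q$, the set of $z$ whose colouring uses $\gamma$ on $N$ is basic.

It remains to show, for basic $M$, that the set of $u\in Q$ coloured $\gamma$ by some $z\in M$ lies in $\mathcal C$. If $M$ is a single copy, this holds by admissibility. Taking finite unions, we may therefore assume that $M$ consists of all elements with one pattern $\tau$, apart from finitely many copies, and that $\tau$ is the pattern of some $g\in\mathcal R$.

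We argue cell by cell. All subsets of a finite cell lie in $\mathcal C$, by Lemma 8. A cell $N$ with $\gamma\notin\tau(N)$ contributes no point. We claim that an infinite cell $N$ with $\gamma\in\tau(N)$ contributes all its points.

Let $u\in N$. Recolour finitely many points of $(D\cap N)\setminus\{u\}$ with colours from $\tau(N)$, so that each of these colours occurs at one of those points. This turns $g$ into some $g'\in\mathcal R$. Let $f$ be $g'$ with the colour of $u$ changed to $\gamma$. Then $f$ has pattern $\tau$, and it suffices to show that $f$ is a limit, since then $z_f\in M$.

If $u\in D$, then $f\in\mathcal R$. Otherwise take any partition, and refine it so that $g'$ is constant on each cell. The cell of $u$ contains infinitely many points of $D$. Changing $g'$ to $\gamma$ at one of these points, instead of at $u$, gives a member of $\mathcal R$ with the same pattern as $f$. ∎

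### 4.4 From a run to a model

*Proof of Proposition 6(b).* Let $t_0,t_1,\dots$ be the infinite run.

**The numerals.** We define an increasing sequence of compact subsets of $\mathbb Q$. Let $K_{-2}=K_{-1}=K_0=\emptyset$ and $K_1=\{0\}$.

Let $n\ge1$. The set $K_n$ is countable and compact, hence nowhere dense in $\mathbb R$. For each $m\geq 1$, pick a finite subset of $\mathbb Q\setminus K_n$ within Hausdorff distance $1/m$ of $K_{n-1}$, taking the empty set if $K_{n-1}$ is empty. Let $I_n$ be the union of these sets. Its closure in $\mathbb R$ is $I_n\cup K_{n-1}$, so $K_{n+1}=K_n\cup I_n$ is compact. By construction,
$$\partial(K_n,K_{n-1})=K_{n-2}\qquad(n\ge0).\tag{4}$$

**The machine conditions.** Let $X\subseteq\mathbb R^2$ consist of $\mathbb Q\times\{0\}$, which we identify with $\mathbb Q$, and of the points $(j/m,1/m)$ for $j\in\mathbb Z$ and $m\ge1$. The latter are the isolated points of $X$, and every non-empty open set contains one. Let $P=\mathbb N\times X$, with $\mathbb N$ discrete. Since $P$ is countable and metrizable, any two disjoint closed subsets of $P$ are separated by a clopen set.

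Let $L$ send $(i,p)$ to $(i+1,p)$. Put $\mathit{Init}=\{0\}\times X$ and $T_t=\{i:t_i=t\}\times X$. Let $D$ be the set of isolated points of $P$, and $\mathcal C$ the algebra of clopen sets.

This is a frame. The only case that is not immediate is (F2) for the edge type $\rho$ of two distinct unrelated points. If $N$ is infinite, then $\langle\rho\rangle N=P$. If $N$ is finite, non-empty and clopen, then the complement of $\langle\rho\rangle N$ lies in $N\cup L[N]\cup L^{-1}[N]$, which is a finite set of isolated points.

Let $\mathit{Cur}=\mathbb N\times\{0\}$. Suppose a counter has value $n$ just before $t_i$. On $\{i\}\times X$, interpret its tables $G,F,B$ as $K_n,K_{n-1},K_{n-2}$. Let $H=\overline{G\setminus F}$, the closure being taken in $P$. These four sets are closed subsets of $\mathbb N\times\mathbb Q$, and $B=F\cap H$ by (4). Conditions (M1)–(M4) and (B1) hold.

For each counter we now apply Lemma 9 three times. This does not change which subsets of $P$ belong to the algebra. At the end we interpret $\mathit{Ord}$ as the final set $D$, so the new ordinary elements are exactly the copies.

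**The relation $R$.** Adjoin, over $Q=P$, the family of all finite sets of isolated points. Call the set of new elements $Z$ and the new relation $R$.

Every set $V\subseteq\mathbb N\times\mathbb Q$ is a limit of this family. Indeed, $V$ contains no cell entirely, and every cell that it meets is infinite. Picking one isolated point from each cell that meets $V$ gives a set with the same pattern. So $Z$ has a limit element $z_V$ with $R[z_V]=V$.

**The relation $E$.** Adjoin, over $Q=Z$, the family of basic sets $M\subseteq Z$ such that $R[M]\cap F=\emptyset$ and $R[z]\subseteq G$ for some limit element $z\in M$. The family contains $\{z\in Z:R[z]=\emptyset\}$. It is closed under adding or removing a copy, so it is admissible. Call the set of new elements $Y$ and the new relation $E$. Then (B3) holds.

For (B2) it suffices to show that $\{z_B\}$ is a limit of this family. Take a partition of $Z$, and let $M$ be the cell of $z_B$. As $M$ is basic, there is a partition of $P$ such that $M$ contains every limit element with the same pattern as $B$.

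Since $B\subseteq\overline{G\setminus F}$, we can pick a point of $G\setminus F$ in each cell of $P$ that meets $B$. The finite set $V$ of these points has the same pattern as $B$, so $z_V\in M$. Choose a clopen set $U\supseteq V$ disjoint from $F$, and a copy $z_0\in M$. The set
$$M'=\{z\in M: R[z]\subseteq U\}\setminus\{z_0\}$$
belongs to the family, as witnessed by $z_V$. Both $M'$ and $\{z_B\}$ are non-empty proper subsets of the cell $M$, so they have the same pattern.

**The relations $S$ and $S'$.** Adjoin, over $Q=P$, the admissible family of pairs $(U,U')$ of clopen sets with $H\subseteq U$ and $F\subseteq U'$. Call the set of new elements $Y'$ and the new relations $S,S'$. Then (B5) holds.

Since $H\cap F=B$, condition (B4) follows once we show that the colouring $f=(H,F)$ is a limit. Given a partition, we colour each cell $N$ as follows.

- If $N$ misses $H\cup F$, colour it $(0,0)$.
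- If $N$ meets $H\cap F$, colour it $(1,1)$.
- Otherwise, split $N$ into clopen sets $N_1\supseteq H\cap N$ and $N_2\supseteq F\cap N$, taking each to be empty if the set it must cover is empty. Colour them $(1,0)$ and $(0,1)$.

Only colours from $f[N]$ have been used. In the last two cases $N$ has infinitely many isolated points, and we recolour finitely many of them so that all colours of $f[N]$ occur. The result belongs to the family and has the pattern of $f$.

We now have an infinite model of $\theta$ in which $\mathit{Ord}$ is dense and the limit elements are not ordinary. We drop the unary relations for the sets $Z$, which do not occur in $\theta$; this preserves density. Density of $\mathit{Ord}$ is expressed by a set of first-order sentences, one for each formula. So any countable elementary substructure is as required. ∎

### 4.5 The contract

We add the visible tables $\mathit{Nwl}$ and $\mathit{Sub}$ and the ghost table $J$ of Section 2, and one more ghost unary table $C$. Let $\varphi_-=\varphi_{\rm two}$. Let $\varphi_+$ say that:

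- the newsletters form a model of $\theta$;
- some newsletter is not ordinary;
- $C$ has at most one element, and $\mathit{Sub}[u]\subseteq C$ for every newsletter $u$ that is not ordinary.

The contract is determined, since the required answer is the answer to (Q).

**Lemma 10.** *This contract has an obstruction iff $\mathcal M$ has an infinite run.*

*Proof.* Suppose there is an obstruction. Every newsletter $d\in D_-$ has two subscribers in $\mathcal A_-$, and this is an $\mathrm{FO}^2$ sentence about $d$. By Lemma 4, every newsletter in $D_+$ has two subscribers in $\mathcal A_+$, and is therefore ordinary. Relativizing formulas to $\mathit{Nwl}$ shows that $D_+\cap\mathit{Nwl}$ is dense in the substructure of newsletters. Proposition 6(a) gives an infinite run.

Conversely, take the model $\mathcal A$ of Proposition 6(b). Let $D=\mathit{Ord}=\{e_0,e_1,\dots\}$, and let $\mathcal C$ be the countable algebra of $D$-definable sets. By Lemma 8, every infinite $N\in\mathcal C$ has infinitely many points in $D$. Treating these sets one at a time, we find $V\subseteq D$ such that each of them meets both $V$ and $D\setminus V$.

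Let $\mathit{Nwl}=A$. Add a set $W$ of new elements $w_i,w'_i$, for $i\in\mathbb N$, and $w_\infty$. Define $\mathit{Sub}$ as follows.

- Both $w_i$ and $w'_i$ subscribe to $(V\cap\{e_0,\dots,e_{i-1}\})\cup\{e_i\}$.
- The element $w_\infty$ subscribes to $V\cup(A\setminus D)$.

With $C=\{w_\infty\}$, this is a model $\mathcal A_+$ of $\varphi_+$. Put $D_+=D\cup(W\setminus\{w_\infty\})$. Let $\mathcal C_+$ consist of the sets $N\cup M$, where $N\in\mathcal C$ and $M$ is a finite subset of $W\setminus\{w_\infty\}$ or the complement of one in $W$.

We claim that this gives a frame on the visible part. Conditions (F1) and (F3) are clear. We check (F2) between $A$ and $W$.

Let $N\in\mathcal C$. If $N$ is finite, then $N\subseteq D$, and for large $i$ the elements $w_i,w'_i,w_\infty$ subscribe to the same members of $N$. If $N$ is infinite, then for large $i$ each of the three subscribes to some but not all members of $N$, by the choice of $V$. In both cases $W\cap\langle\rho\rangle N\in\mathcal C_+$ for every $\rho$.

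Now let $M\subseteq W$ belong to $\mathcal C_+$. If $M$ is finite, its members subscribe to finitely many newsletters, all in $D$. Otherwise $M$ contains $w_\infty$ and all $w_i$ with $i\ge n$, for some $n$. Then every newsletter other than $e_0,\dots,e_n$ has a subscriber in $M$, and also the non-subscriber $w_n\in M$. In both cases $A\cap\langle\rho\rangle M$ is a finite subset of $D$ or the complement of one in $A$.

Thus $D_+$ is dense. Let $\mathcal A_-$ be $\mathcal A_+|D_+$, expanded with $J=\{w_i:i\in\mathbb N\}$. It satisfies $\varphi_{\rm two}$, because $e_i$ has the subscribers $w_i$ and $w_i'$. Its whole universe is dense in it, so we have an obstruction. ∎

### 4.6 Removing the ghost tables

Let $U_1,\dots,U_r$ be the ghosts of the contract above. All of them are unary tables. Take a ghost constant $c$, a new visible unary table $Z$, and new visible binary tables $R_1,\dots,R_r$.

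Obtain $\varphi_\pm^\circ$ from $\varphi_\pm$ by relativizing to the complement of $Z$, replacing each $U_i(\cdot)$ by $R_i(c,\cdot)$, and adding the conjunct $\exists x\,\neg Z(x)$. The new contract is again determined.

**Lemma 11.** *The new contract has an obstruction iff the old one does.*

*Proof.* Given an obstruction for the new contract, interpret $U_i$ as $R_i[c]$ and restrict both models and both dense sets to the complement of $Z$. This gives an obstruction for the old contract.

Conversely, take an obstruction $\mathcal A_\pm,D_\pm$ for the old contract, and let $\mathcal C_\pm$ be the algebras of $D_\pm$-definable sets. In each of the two frames adjoin, over the whole universe, the family of all colourings whose colour classes lie in $\mathcal C_\pm$.

Every colouring $f$ is a limit of this family. On a finite cell we copy $f$. On an infinite cell $N$ we give each colour of $f[N]$ to one point of $D_\pm\cap N$, and one of these colours to the rest. So we can interpret $c$ as the limit element carrying $(U_1,\dots,U_r)$, which gives a model of $\varphi^\circ_\pm$.

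By Lemma 4 and density, $N\mapsto N\cap D_\pm$ is an isomorphism from $\mathcal C_\pm$ onto the algebra of sets that are $\mathrm{FO}^2$-definable with parameters in $\mathcal A_\pm|D_\pm$. Hence the isomorphism $\mathcal A_+|D_+\cong\mathcal A_-|D_-$ extends to the copies. By Lemmas 8 and 9 we have an obstruction. ∎

By Proposition 5 and Lemmas 10 and 11, the contract $(\varphi_+^\circ,\varphi_-^\circ)$ has an implementation iff $\mathcal M$ halts. This proves part 2 of Theorem 1.

## 5 Scripts with a Fixed Number of Choices

The argument of Section 4 puts no bound on the number of choices, so part 3 needs a different reduction. Fix $k\ge1$ and let $m=2k+2$. It is r.e.-complete whether a finite set of Wang tiles fails to tile $\mathbb N^2$ [4]. We construct a determined contract that can be implemented with one CHOOSE if there is no tiling, and cannot be implemented with $k$ if there is one.

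### 5.1 The contract

The visible vocabulary has a unary table of *nodes*, a unary table for each tile, and binary tables $\mathit{Hor}$, $\mathit{Ver}$, $\mathit{Left}$, $\mathit{Right}$ and $\mathit{Link}$. The sentence $\mathrm{Grid}$ says that:

- there is a node;
- every node carries exactly one tile and has a $\mathit{Hor}$-successor and a $\mathit{Ver}$-successor;
- $\mathit{Hor}$ and $\mathit{Ver}$ relate only nodes, whose tiles fit horizontally and vertically, respectively.

An element $u$ is *confluent* if $\mathit{Hor}[u]\times\mathit{Hor}[\mathit{Ver}[u]]\subseteq\mathit{Ver}$. It is *linked* if $\mathit{Left}[u]\times\mathit{Right}[u]$ meets $\mathit{Link}$. When $u$ is named by a constant, both properties are $\mathrm{FO}^2$ sentences.

The ghosts are constants $c_1,\dots,c_{2k}$ and unary tables $J_j,J'_j$ for $1\le j\le m$. The sentence $\varphi_+$ is the conjunction of $\mathrm{Grid}$ and the following:

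- every $c_i$ is confluent, and some node differs from all $c_i$;
- for every node $u$ different from all $c_i$, there is $j$ such that $\mathit{Left}[u]$ meets $J_j$ and $\mathit{Right}[u]$ meets $J'_j$;
- $J_j\times J'_j\subseteq\mathit{Link}$ for all $j$.

The sentence $\varphi_-$ is the conjunction of $\mathrm{Grid}$ and the following:

- for every node $u$ there is $j$ with $\mathit{Left}[u]\subseteq J_j$ and $\mathit{Right}[u]\subseteq J'_j$;
- $J_j\times J'_j$ is disjoint from $\mathit{Link}$ for all $j$.

Under $\varphi_+$ every node other than the $c_i$ is linked, and there is such a node. Under $\varphi_-$ no node is linked. So the contract is determined.

### 5.2 Correctness of the reduction

**Lemma 12.** *If there is no tiling, the contract is implemented by a script with one CHOOSE.*

*Proof.* Let $\Sigma$ be the set of visible $\mathrm{FO}^2$ formulas $\psi(x)$ that hold of every confluent element of every structure. We first show that no model of $\mathrm{Grid}$ has all its nodes satisfying $\Sigma$.

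Suppose there is such a model. The *type* of an element is the set of visible $\mathrm{FO}^2$ formulas $\psi(x)$ that it satisfies. By compactness, the type of each node is also the type of a confluent element in some structure, which we may take to be $\omega$-saturated.

Write $p\to_h q$ if $\exists y\,(\mathit{Hor}(x,y)\wedge\psi(y))$ belongs to $p$ for all $\psi\in q$. In an $\omega$-saturated structure, every element of type $p$ then has a $\mathit{Hor}$-successor of type $q$. Define $\to_v$ likewise.

Choose nodes $u_{i,j}$ with $u_{0,j+1}\in\mathit{Ver}[u_{0,j}]$ and $u_{i+1,j}\in\mathit{Hor}[u_{i,j}]$, and let $p_{i,j}$ be their types. We show $p_{i,j}\to_v p_{i,j+1}$ by induction on $i$. The case $i=0$ is clear.

For the step, take a confluent element $u$ of type $p_{i,j}$ in an $\omega$-saturated structure. The set $\mathit{Hor}[u]$ has an element of type $p_{i+1,j}$. By the induction hypothesis, $\mathit{Hor}[\mathit{Ver}[u]]$ has an element of type $p_{i+1,j+1}$. Confluence gives $p_{i+1,j}\to_v p_{i+1,j+1}$. Hence the tiles of the $u_{i,j}$ form a tiling, a contradiction.

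The set $\Sigma$ is closed under conjunction. By compactness, there is therefore one $\psi\in\Sigma$ that fails at some node of every model of $\mathrm{Grid}$. The script chooses a node $d$ at which $\psi$ fails, and answers yes iff $d$ is linked. This node is not confluent, so under $\varphi_+$ it differs from all $c_i$. The answer is therefore correct. ∎

**Lemma 13.** *If there is a tiling, no script with at most $k$ CHOOSE commands implements the contract.*

*Proof.* Let $I=\mathbb N^2\times\{1,\dots,m\}\times\mathbb N$. We call the first two components of an index $i\in I$ its *position* and its *colour*. Form $\Gamma\subseteq I^2$ by including each ordered pair of differently coloured indices independently with probability $1/2$, and no other pair. Almost surely $\Gamma$ has the following property, and we fix such a $\Gamma$.

> $(*)$ Given a finite set of indices, a colour that does not occur in it, and a position, there are infinitely many indices of that colour and position with any prescribed $\Gamma$-edges to and from the set.

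The structure $\mathcal A_-$ has universe $I\times\{0,1,2\}$, and we call the second component the *layer*. The nodes are the elements of layer $0$. Each carries the tile of its position. The tables $\mathit{Hor}$ and $\mathit{Ver}$ contain all pairs of nodes at horizontally and vertically consecutive positions, so all nodes are confluent. Put
$$\mathit{Left}[(i,0)]=\{(i,1)\},\qquad \mathit{Right}[(i,0)]=\{(i,2)\},\qquad \mathit{Link}=\{((i,1),(h,2)):(i,h)\in\Gamma\}.$$
Let $J_j$ and $J'_j$ consist of the elements of colour $j$ in layers $1$ and $2$, respectively. Then $\mathcal A_-\models\varphi_-$.

Suppose that $\Pi$ is an implementation with at most $k$ CHOOSE commands. Then $\mathcal A_-$ satisfies $\mathrm{No}_\Pi$ for some values $\bar d$ of the $2k$ constants. Let $I_0$ be a set of $2k$ indices that includes those of $\bar d$.

Obtain $\mathcal A_+$ by removing the elements with index in $I_0$ from all $J_j$ and $J'_j$, and then adding all the sets $J_j\times J'_j$ to $\mathit{Link}$. Interpret the $c_i$ as the nodes with index in $I_0$. Then $\mathcal A_+\models\varphi_+$. We show that the visible parts of $\mathcal A_+$ and $\mathcal A_-$ satisfy the same $\mathrm{FO}^2$ sentences about $\bar d$. This makes $\varphi_+\wedge\mathrm{No}_\Pi$ satisfiable, contradicting (1).

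Call two indices outside $I_0$ *similar* if they have the same position and the same $\Gamma$-edges to and from $I_0$. An index in $I_0$ is similar only to itself. Two elements are similar if they have the same layer and similar indices. Similar elements lie in the same visible unary tables, and each member of $\bar d$ is similar only to itself.

By the two-pebble game, it suffices to prove the following. If $u,u'$ are similar and $v$ is any element, then there is $v'$ similar to $v$ such that the edge type of $(u,v)$ in a given one of the two structures equals that of $(u',v')$ in the other. Let $i,i',h$ be the indices of $u,u',v$.

- Suppose $i\in I_0$ or $h\in I_0$. Take $v'=v$. No pair involving an index in $I_0$ was changed, and similarity preserves the edge types of such pairs.
- Suppose $i,h\notin I_0$, and the layers of $u,v$ are $1$ and $2$ in some order. Only the presence of a $\mathit{Link}$-edge matters. Some colour does not occur in $I_0\cup\{i'\}$. By $(*)$ there is an index $h'$ of that colour, similar to $h$, with the required edge or non-edge to $i'$. This pair is the same in both structures, since its colours differ.
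- In the remaining case the edge type depends only on the layers, the positions, and whether the two indices are equal. If $h=i$, take $h'=i'$. Otherwise take any $h'\ne i'$ similar to $h$, which exists by $(*)$.

In the last two cases, $v'$ is the element with index $h'$ in the layer of $v$. ∎

Lemmas 12 and 13 prove part 3 of Theorem 1.

## 6 Discussion

**Related work.** The closest result is that of Jung and Wolter [8]. They decide interpolant existence for $\mathrm{FO}^2$ by showing that its failure is witnessed by bisimilar models of bounded size. In our terms they settle the case without CHOOSE, and Theorem 1 shows that decidability does not survive a single choice. Kuijer, Tan, Wolter and Zakharyaschev [10] prove that separation by $\mathrm{FO}^2$ formulas is r.e.-complete when the inputs may use counting quantifiers. They also simulate counter machines, and they store counters in cardinalities. Our contracts have no counting quantifiers. Andréka and Németi [3] prove that $\mathrm{FO}^2$ has the weak Beth property: an implicit definition with exactly one solution in every model can be made explicit. Our hard contracts fall outside that result, since their ghosts restrict which visible databases have to be handled.

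CHOOSE is a form of the witness operator studied by Abiteboul and Vianu [1]. Amarilli and Benedikt [2] ask when a query can be answered through interfaces that return arbitrary subsets of the matching rows, and they obtain decidability for many classes of constraints. Proposition 5 is analogous to their characterization by common subinstances. Its proof uses the classical methods of Henkin and Robinson. We know of no earlier work on implementability in SmpSL.

Several ideas in the reductions have older sources. McKinsey and Tarski [11] studied the algebra of closed sets with the operation $\overline{G\setminus F}$. Our numerals resemble the Rieger–Nishimura ladder, and such ladders have long been used to encode counter machines in modal and intuitionistic logic [5]. Konev et al. [9] obtain undecidability for logics that combine topological closure with the iteration of a homeomorphism. Lemma 9 adapts the Vietoris construction of a space of subsets. Obtaining a tiling from a confluence property is standard; see Otto [14].

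**Conclusion and future work.** One can decide whether a given SmpSL script meets a contract, but not whether some script does. It follows that the length of a shortest implementation has no computable bound in terms of the contract. This holds even for determined Boolean contracts, each of which is answered by a first-order query. For Boolean contracts, a synthesis tool can thus be complete and always terminate if its target is scripts without CHOOSE, or full relational algebra, but not if its target is SmpSL.

Our contracts supply the tables $\mathit{All}$ and $\mathit{Eq}$, and they use unguarded conditions such as (B5). We leave open whether implementability is decidable for contracts in the guarded two-variable fragment, which is closer to the queries of [7].
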